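\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\ML}{\mathcal{L}(\Box)}
\newcommand{\LEA}{\mathcal{L}(\circ)}
\newcommand{\ess}{{\circ}}
\newcommand{\bd}{{\boxdot}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Characterizing the Logic of Essence and Accident\\ by Reflexive Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The essence operator $\ess\phi$ says that $\phi$ is necessary if it is true. Fan proved that the logic with this operator as its only modality is the $\circ$-bisimulation-invariant fragment of modal logic and of first-order logic. We give a shorter proof, based on the observation that every model is $\circ$-bisimilar to its reflexive closure. It follows at once that an invariant modal formula is equivalent to the result of rewriting each $\Box\psi$ in it as $\psi\land\ess\psi$. This argument needs no compactness, saturation or ultrafilters, and it works over every class of models closed under reflexive closure. The first-order case then takes one application of compactness. The same rewriting also derives Fan's completeness theorems from those for $\mathbf{KT}$, $\mathbf{S4}$, $\mathbf{KTB}$ and $\mathbf{S5}$.
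\end{abstract}

\section{Introduction}

On the \emph{de dicto} reading, a proposition is accidental when it is true without being necessary, and essential otherwise. Marcos~\cite{Marcos} axiomatized the language $\LEA$ whose only modality is essence, and observed that it cannot detect whether a world is accessible from itself. Steinsvold~\cite{Steinsvold08} axiomatized it over further classes of frames. Gilbert and Venturi~\cite{GV} related its logics to normal modal logics in a systematic way.

The expressive power of $\LEA$ was determined by Fan~\cite{Fan}. Having introduced a notion of $\circ$-bisimulation, Fan obtained the following characterization \cite[Theorems~28 and~29]{Fan}.
\begin{quote}
Over the class of all models, a modal formula, or a first-order formula in one free variable, is expressible in $\LEA$ exactly when $\circ$-bisimilar pointed models agree on it.
\end{quote}
Fan's proof of the modal case uses compactness twice, passes to ultrafilter extensions, and applies a Hennessy--Milner theorem for saturated models. It does not exhibit the equivalent $\LEA$-formula.

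In this article we prove the characterization by writing that formula down. Let $\M^r$ be the reflexive closure of a model $\M$, and let $\phi^\circ$ come from a modal formula $\phi$ by rewriting each $\Box\psi$ as $\psi\land\ess\psi$. If $\phi$ is invariant under $\circ$-bisimulation, then
\[
\M,s\vDash\phi\quad\Longleftrightarrow\quad\M^r,s\vDash\phi\quad\Longleftrightarrow\quad\M,s\vDash\phi^\circ .
\]
The second equivalence is a known one-step induction \cite[Lemma~5.1]{GV}. The first holds because $(\M,s)$ and $(\M^r,s)$ are $\circ$-bisimilar, by a relation that we give explicitly. This is the whole of the difficult direction for modal formulas. As in \cite{Fan}, the first-order case reduces to the modal one through van Benthem's theorem, of which we include a short proof.

Section~\ref{sec.lang} fixes the languages and the translation. Section~\ref{sec.bis} proves the two facts about $\circ$-bisimulation that we need, and Section~\ref{sec.char} deduces the characterization. Section~\ref{sec.ax}, which the characterization does not depend on, applies the translation to the completeness theorems of \cite{Fan}. Earlier work is discussed in Section~\ref{sec.comp}, and Section~\ref{sec.close} concludes.

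\section{Language and Semantics}\label{sec.lang}

\begin{definition}[Languages]
Fix a nonempty set $\BP$ of propositional variables. The languages $\ML$ and $\LEA$ are built from $\BP$ with $\neg$, $\land$ and one unary operator, $\Box$ and $\circ$ respectively. The other connectives and $\Diamond$ are the usual abbreviations. In $\LEA$ we write $\bd\phi$ for $\phi\land\ess\phi$.
\end{definition}

\begin{definition}[Models and truth]
A \emph{model} $\M=\lr{S,R,V}$ consists of a nonempty set $S$, a relation $R\subseteq S\times S$ and a valuation $V:\BP\to\mathcal{P}(S)$. Its \emph{frame} is $\lr{S,R}$. A variable $p$ is true at the worlds in $V(p)$, the Boolean clauses are classical, and
\[
\begin{array}{lcl}
\M,s\vDash\Box\phi&\Longleftrightarrow&\M,t\vDash\phi\text{ for all }t\text{ with }sRt,\\
\M,s\vDash\ess\phi&\Longleftrightarrow&\M,s\nvDash\phi,\text{ or }\M,t\vDash\phi\text{ for all }t\text{ with }sRt.
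\end{array}
\]
The \emph{reflexive closure} of $\M$ is $\M^r=\lr{S,R^r,V}$, where $R^r=R\cup\{(s,s)\mid s\in S\}$.
\end{definition}

A model is also a structure for the first-order language with equality, a binary symbol $R$, and a unary symbol $P_p$ for each $p\in\BP$. By a \emph{first-order formula} we mean a formula $\alpha(x)$ of this language with at most $x$ free, and $\M,s\vDash\alpha$ means that $s$ satisfies it in $\M$. Two formulas, from any of the three languages, are \emph{equivalent over} a class $\C$ of models if they agree at every world of every model in $\C$. When no class is mentioned, the class of all models is meant.

We write $\M\uplus\N$ for the disjoint union of two models. The truth of an $\ML$- or $\LEA$-formula at a world of $\M$ or $\N$ is the same in $\M\uplus\N$, since the world keeps its successors and its variables.

\begin{definition}[Translation]
The map $\phi\mapsto\phi^\circ$ from $\ML$ to $\LEA$ fixes the variables, commutes with $\neg$ and $\land$, and has $(\Box\phi)^\circ=\bd(\phi^\circ)$.
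\end{definition}

\begin{lemma}\label{lem.trans}
For all $\phi\in\ML$, we have $\M,s\vDash\phi^\circ$ iff $\M^r,s\vDash\phi$.
\end{lemma}

\begin{proof}
We use induction on $\phi$; only the case $\Box\psi$ needs comment. The formula $\psi^\circ\land\ess\psi^\circ$ holds at $s$ in $\M$ iff $\psi^\circ$ holds at $s$ and at all its $R$-successors, that is, at all its $R^r$-successors. By the induction hypothesis, this says that $\M^r,s\vDash\Box\psi$.
\end{proof}

\section{Bisimulation}\label{sec.bis}

The following notion is that of \cite[Definition~15]{Fan}.

\begin{definition}[$\circ$-bisimulation]
A \emph{$\circ$-bisimulation} on $\lr{S,R,V}$ is a nonempty relation $Z\subseteq S\times S$ such that, whenever $sZs'$:
\begin{description}
\item[(Inv)] $s$ and $s'$ satisfy the same variables;
\item[($\circ$-Forth)] for each $t$ with $sRt$ and $(s,t)\notin Z$, some $t'$ has $s'Rt'$ and $tZt'$;
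\item[($\circ$-Back)] for each $t'$ with $s'Rt'$ and $(s',t')\notin Z$, some $t$ has $sRt$ and $tZt'$.
\end{description}
Pointed models $(\M,s)$ and $(\N,t)$ are \emph{$\circ$-bisimilar} if some $\circ$-bisimulation on $\M\uplus\N$ relates $s$ to $t$. A formula is \emph{invariant under $\circ$-bisimulation over $\C$} if it has the same truth value at any two $\circ$-bisimilar pointed models from $\C$.
\end{definition}

An ordinary bisimulation between $\M$ and $\N$, or \emph{$\Box$-bisimulation}, is a nonempty relation from the worlds of $\M$ to those of $\N$ that satisfies these clauses with the conditions $(s,t)\notin Z$ and $(s',t')\notin Z$ deleted. Deleting them strengthens the clauses, so $\Box$-bisimilar pointed models are $\circ$-bisimilar.

The first of our two lemmas is the easy direction of the characterization. Its proof is the usual one, as in \cite[Proposition~19]{Fan}.

\begin{lemma}\label{lem.inv}
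Every $\LEA$-formula is invariant under $\circ$-bisimulation.
\end{lemma}

\begin{proof}
Let $Z$ be a $\circ$-bisimulation on a model. We show by induction that $Z$-related worlds agree on every formula. The atomic and Boolean cases are immediate. Suppose $sZs'$ and $s\nvDash\ess\phi$, so that $s\vDash\phi$ and $t\nvDash\phi$ for some successor $t$ of $s$. The induction hypothesis gives $(s,t)\notin Z$, so ($\circ$-Forth) supplies a successor $t'$ of $s'$ with $tZt'$. By the induction hypothesis again, $s'\vDash\phi$ and $t'\nvDash\phi$. Hence $s'\nvDash\ess\phi$. The converse uses ($\circ$-Back) in the same way.
\end{proof}

The second lemma takes the place of the saturation argument.

\begin{lemma}\label{lem.loop}
Every pointed model $(\M,s)$ is $\circ$-bisimilar to $(\M^r,s)$.
\end{lemma}

\begin{proof}
In $\M\uplus\M^r$, write $u$ for a world of $\M$ and $u^r$ for its copy in $\M^r$. Put
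\[
Z=\{(u,u^r)\mid u\in S\}\cup\{(u^r,u^r)\mid u\in S\}.
\]
Clause (Inv) is clear. For a pair $(u^r,u^r)$, each successor is matched by itself. Now consider a pair $(u,u^r)$. A successor $v$ of $u$ is matched by $v^r$, which gives ($\circ$-Forth). For ($\circ$-Back), let $v^r$ be a successor of $u^r$ with $(u^r,v^r)\notin Z$. Then $v\neq u$, so $uRv$, and $vZv^r$.
\end{proof}

\section{Characterization Results}\label{sec.char}

Call a class $\C$ of models \emph{closed under reflexive closure} if $\M\in\C$ implies $\M^r\in\C$. Examples are the classes of all models, of finite models, and of serial, transitive or symmetric models. For the class of all models, the equivalence of (i) and (ii) below is \cite[Theorem~28]{Fan}.

\begin{theorem}\label{thm.modal}
Let $\C$ be closed under reflexive closure. For $\phi\in\ML$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\phi$ is equivalent over $\C$ to some $\LEA$-formula;
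\item[(ii)] $\phi$ is invariant under $\circ$-bisimulation over $\C$;
\item[(iii)] $\phi$ is equivalent over $\C$ to $\phi^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem.inv} shows that (i) implies (ii), and (iii) trivially implies (i). Assume (ii), and let $s$ be a world of $\M\in\C$. Since $\M^r\in\C$, Lemma~\ref{lem.loop} shows that $\M,s\vDash\phi$ iff $\M^r,s\vDash\phi$. By Lemma~\ref{lem.trans}, the latter holds iff $\M,s\vDash\phi^\circ$.
\end{proof}

Next comes \cite[Theorem~29]{Fan}. We use van Benthem's theorem \cite{vB}, proved in Appendix~\ref{app}: a first-order formula invariant under $\Box$-bisimulation is equivalent to an $\ML$-formula.

\begin{theorem}\label{thm.fo}
Over the class of all models, a first-order formula $\alpha(x)$ has an equivalent in $\LEA$ if and only if it is invariant under $\circ$-bisimulation.
\end{theorem}

\begin{proof}
Lemma~\ref{lem.inv} gives the `only if' direction. If $\alpha$ is invariant under $\circ$-bisimulation, then it is invariant under $\Box$-bisimulation, and hence equivalent to some $\phi\in\ML$. This $\phi$ is invariant under $\circ$-bisimulation because $\alpha$ is. By Theorem~\ref{thm.modal}, $\alpha$ is equivalent to $\phi^\circ$.
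\end{proof}

Because Theorem~\ref{thm.modal} does not rely on compactness, we also get a finite version.

\begin{corollary}\label{cor.fin}
Over the class of finite models, a first-order formula has an equivalent in $\LEA$ if and only if it is invariant under $\circ$-bisimulation over that class.
\end{corollary}

\begin{proof}
Rosen~\cite{Rosen} proved that a first-order formula invariant under $\Box$-bisimulation over finite models is equivalent over finite models to an $\ML$-formula. Use this in place of van Benthem's theorem in the preceding proof, and apply Theorem~\ref{thm.modal} to the class of finite models.
\end{proof}

\section{Axiomatizations}\label{sec.ax}

We now turn to the proof systems of \cite[Section~7]{Fan}.

\begin{definition}[Systems]
The system $\mathbf{K}^\circ$ extends classical propositional logic, with modus ponens and uniform substitution, by
\[
\begin{array}{ll}
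(\ess\top)&\ess\top\\
(\ess\neg)&\neg p\to\ess p\\
(\ess\land)&\ess p\land\ess q\to\ess(p\land q)\\
(\mathtt{R})&\text{from }\phi\to\psi\text{ infer }\ess\phi\land\phi\to\ess\psi.
\end{array}
\]
Its extensions use the axioms
\[
\begin{array}{ll}
(\ess\mathbf{4})&\ess p\land p\to\ess\ess p\\
(\ess\mathbf{B})&p\to\ess(\ess\neg p\to p)\\
(\ess\mathbf{5})&\neg\ess\neg p\to\ess(\ess\neg p\to p).
\end{array}
\]
A formula $\phi$ is \emph{derivable from} $\Gamma$ if $\bigwedge\Gamma_0\to\phi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$.
\end{definition}

Each row of the table pairs a system $\Lambda$ with a normal modal logic $L$ and two classes of frames $F_0\subseteq F_1$.
\[
\begin{array}{|l|l|l|l|}
\hline
\Lambda&L&F_0&F_1\\
\hline
\mathbf{K}^\circ&\mathbf{KT}&\text{reflexive}&\text{all}\\
\mathbf{K4}^\circ=\mathbf{K}^\circ+\ess\mathbf{4}&\mathbf{S4}&\text{reflexive, transitive}&\text{transitive}\\
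\mathbf{KB}^\circ=\mathbf{K}^\circ+\ess\mathbf{B}&\mathbf{KTB}&\text{reflexive, symmetric}&\text{symmetric}\\
\mathbf{KB5}^\circ=\mathbf{KB}^\circ+\ess\mathbf{5}&\mathbf{S5}&\text{equivalence relations}&\text{symmetric, Euclidean}\\
\hline
\end{array}
\]
Here $\mathbf{KT}$ is the least normal logic containing $\Box\phi\to\phi$. The other three add to it $\Box\phi\to\Box\Box\phi$, $\phi\to\Box\Diamond\phi$ and $\Diamond\phi\to\Box\Diamond\phi$, respectively. We use the textbook fact that in each row every $L$-consistent set of $\ML$-formulas is satisfiable on a frame in $F_0$ \cite[Chapter~4]{BdRV}.

For $\psi\in\LEA$, let $\psi^\Box\in\ML$ be obtained by recursively rewriting $\ess\chi$ as $\chi\to\Box\chi$. By the truth clauses, $\psi$ and $\psi^\Box$ are equivalent.

\begin{lemma}\label{lem.syn}
In each row of the table:
\begin{enumerate}
\item[(a)] $\vdash_\Lambda\psi\lra(\psi^\Box)^\circ$ for all $\psi\in\LEA$;
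\item[(b)] $\vdash_L\phi$ implies $\vdash_\Lambda\phi^\circ$ for all $\phi\in\ML$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\vdash\phi\lra\psi$, then $\ess\phi\land\phi\to\ess\psi$ is provable by $(\mathtt{R})$, and $\neg\phi\to\ess\psi$ by $(\ess\neg)$. So $\vdash\ess\phi\to\ess\psi$, and symmetrically. Provable equivalents can therefore replace each other anywhere.

(a) Axiom $(\ess\neg)$ gives $\vdash\ess\chi\lra(\chi\to\bd\chi)$. Now use induction on $\psi$.

(b) We use induction on proofs in $L$. Tautologies and modus ponens are preserved. By $(\ess\top)$, $(\ess\land)$ and $(\mathtt{R})$, we have $\vdash\bd\top$ and $\vdash\bd\phi\land\bd\psi\to\bd(\phi\land\psi)$, and $\vdash\phi\to\psi$ implies $\vdash\bd\phi\to\bd\psi$. These yield necessitation and the distribution axiom for $\bd$. The formula $\bd\phi\to\phi$ is a tautology. In $\mathbf{K4}^\circ$, the axioms $(\ess\mathbf{4})$ and $(\ess\land)$ give $\bd\phi\to\ess\bd\phi$, and hence $\bd\phi\to\bd\bd\phi$.

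For the last two rows put $\delta=(\ess\neg\phi\to\phi)$, which is tautologically equivalent to $\neg\bd\neg\phi$. We need $\phi\to\bd\delta$ in $\mathbf{KB}^\circ$ and $\delta\to\bd\delta$ in $\mathbf{KB5}^\circ$. The first follows from $(\ess\mathbf{B})$ and the tautology $\phi\to\delta$. For the second, $\delta$ is equivalent to $\phi\lor\neg\ess\neg\phi$, and the two disjuncts imply $\ess\delta$ by $(\ess\mathbf{B})$ and $(\ess\mathbf{5})$.
\end{proof}

\begin{theorem}\label{thm.comp}
In each row of the table, $\Lambda$ is sound and strongly complete for every class of frames $F$ with $F_0\subseteq F\subseteq F_1$.
\end{theorem}

\begin{proof}
For completeness, let $\Gamma$ be $\Lambda$-consistent. If $L$ refuted the conjunction of $\psi_1^\Box,\dots,\psi_n^\Box$ with all $\psi_i\in\Gamma$, then by Lemma~\ref{lem.syn} $\Lambda$ would refute the conjunction of the $\psi_i$. So $\{\psi^\Box\mid\psi\in\Gamma\}$ is $L$-consistent, and is satisfied at a world of a model on a frame in $F_0$. That world satisfies $\Gamma$.

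For soundness, the truth clause for $\circ$ shows directly that the axioms of $\mathbf{K}^\circ$ are valid on every frame and that its rules preserve validity on a frame. For each further axiom, let its antecedent hold at $s$ and let $sRt$. It suffices that the formula under the outer $\circ$ of the consequent holds at $t$. For $(\ess\mathbf{4})$ on a transitive frame, all successors of $t$ are successors of $s$ and so satisfy $p$; hence $t\vDash\ess p$. For $(\ess\mathbf{B})$ on a symmetric frame, $t$ has a successor satisfying $p$, namely $s$. For $(\ess\mathbf{5})$ on a Euclidean frame, $s$ has a successor satisfying $p$, and this is also a successor of $t$. In the last two cases $t\nvDash\neg p\land\ess\neg p$, that is, $t\vDash\ess\neg p\to p$.
\end{proof}

The nine completeness theorems of \cite{Fan} are the cases $F=F_0$ and $F=F_1$ of the four rows, together with the serial frames in the first row.

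\section{Comparison with the literature}\label{sec.comp}

Theorem~\ref{thm.modal}, for all models, and Theorem~\ref{thm.fo} are due to Fan~\cite{Fan}, whose proof is the only earlier one we know. We share with it the easy direction (Lemma~\ref{lem.inv}) and the reduction of the first-order case to the modal one. The difference lies in the passage from invariance to definability. Fan takes the set of $\LEA$-consequences of $\phi$ and proves that it entails $\phi$. This requires two compactness arguments, the saturation and truth preservation properties of ultrafilter extensions, and a proof that $\LEA$-equivalence implies $\circ$-bisimilarity on saturated models \cite[Proposition~22, Lemmas~26 and~27]{Fan}. Lemmas~\ref{lem.trans} and~\ref{lem.loop} replace all of these. They also provide an explicit equivalent, with the same variables and modal depth as $\phi$.

The translation is not ours. It is the boxdot translation (see \cite{FH}) written in $\LEA$, and the connection between the two is discussed by Steinsvold~\cite{Steinsvold11}. Fan uses it on reflexive models \cite[Proposition~8]{Fan}. Gilbert and Venturi prove our Lemma~\ref{lem.trans} as a step towards soundness theorems \cite[Lemma~5.1]{GV}. Marcos showed that adding or removing loops preserves $\LEA$-formulas \cite[Lemma~4.2]{Marcos}. What we add is Lemma~\ref{lem.loop}, which makes the same fact available for any invariant formula, and the observation that it settles the characterization. Bisimulations and Hennessy--Milner theorems for a wide family of modalities, including $\circ$, have since been given by Ding and Yang~\cite{DY}. Our argument needs no result of that kind.

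For Section~\ref{sec.ax} we claim only a compact presentation. Steinsvold~\cite{Steinsvold08} and Fan construct canonical models for $\LEA$. The idea of importing completeness from normal logics is due to Gilbert and Venturi, who use a bounded morphism between canonical frames; Lemma~\ref{lem.syn}(b) for the minimal system is essentially \cite[Theorem~4.7]{GV}. Yago~\cite{Yago} develops such transfers in general, and obtains completeness of the minimal logic of $\circ$ from a translation without constructing a canonical model for it.

\section{Closing words}\label{sec.close}

To show that a modal formula is expressible with essence alone, it is enough to use its invariance on one kind of pair: a model and its reflexive closure. The argument needs the closure to stay in the class under consideration. This fails for Euclidean models, as the relation $\{(s,t),(t,t)\}$ on two worlds shows, and we make no claim about that class.

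\appendix

\section{Van Benthem's theorem}\label{app}

Fan quotes this theorem without proof. We prove it so that Theorem~\ref{thm.fo} rests on nothing beyond first-order compactness. The method, describing a back-and-forth system by first-order sentences, is standard and goes back to Lindstr\"om~\cite{Lindstrom}; see also Doets~\cite{Doets}.

\begin{theorem}[van Benthem]
If a first-order formula $\alpha(x)$ is invariant under $\Box$-bisimulation, then it is equivalent to an $\ML$-formula.
\end{theorem}

\begin{proof}
Add constants $c,d$ and binary relation symbols $Z_0,Z_1,\dots$ to the language. Let $T$ consist of $\alpha(c)$, $\neg\alpha(d)$, $Z_0cd$ and, for all $k\geq0$ and $p\in\BP$, the universal closures of
\begin{align*}
Z_kxy&\to(P_px\lra P_py),\\
Z_kxy\land Rxu&\to\exists v\,(Ryv\land Z_{k+1}uv),\\
Z_kxy\land Ryv&\to\exists u\,(Rxu\land Z_{k+1}uv).
\end{align*}
In a model $\K$ of $T$, the union of the $Z_k$ would be a $\Box$-bisimulation between $\K$ and itself relating $c$ to $d$, contrary to the invariance of $\alpha$. So $T$ has no model. By compactness there are $n$ and a finite nonempty $Q\subseteq\BP$ such that $T$ remains unsatisfiable when restricted to $k<n$ and $p\in Q$. Call this restriction $T_0$.

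Define \emph{$m$-types} by recursion on $m$. Put $\Phi_0=Q$ and
\[
\Phi_{m+1}=Q\cup\{\Diamond\tau\mid\tau\text{ is an }m\text{-type}\},
\]
where an $m$-type is a conjunction, in a fixed order, of one of $\chi,\neg\chi$ for each $\chi\in\Phi_m$. There are finitely many $m$-types, and each world satisfies exactly one. Worlds of the same $m$-type agree on $Q$. If two worlds have the same $(m+1)$-type, then every $m$-type satisfied by a successor of one is satisfied by a successor of the other.

Suppose that $(\M,s)$ and $(\N,t)$ have the same $n$-type, while $\M,s\vDash\alpha$ and $\N,t\nvDash\alpha$. The inclusions of $\M$ and $\N$ into $\M\uplus\N$ are $\Box$-bisimulations, so in the union $\alpha$ still holds at $s$ and fails at $t$. Interpret $c,d$ there as $s,t$, and interpret $Z_k$, for $k\leq n$, as `having the same $(n-k)$-type'. By the preceding paragraph this is a model of $T_0$, which is impossible.

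Thus the truth value of $\alpha$ depends only on the $n$-type. So $\alpha$ is equivalent to the finite disjunction of the $n$-types that hold at some pointed model of $\alpha$, the empty disjunction being $\bot$.
\end{proof}

\end{document}
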